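# EXACT SAMPLING AT THE UNKNOWN ROOT OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

A Robbins–Monro process approaches the root θ of a regression function but in general never observes the system at θ. We show that its observations can nevertheless be converted into an independent sample having *exactly* the response distribution at θ. We assume bounded responses, a regression function that grows at least linearly away from θ, and a response density that is bounded above and below and Lipschitz in the control, all with a known constant. If the response of interest takes finitely many values, the number $N$ of observations used for $n$ draws satisfies $P(N>t)\le C(n/t)^{1/2}$. If it has a Lipschitz density on an interval, again with a known constant, then $P(N>t)\le C(n^2/t)^{1/3}$. No sequential design can improve the power of $n$ inside either bracket, or either outer exponent. Thus exactness preserves the linear cost of approximate sampling for categorical responses and essentially squares it for continuous ones. If the density is only known to be smooth in the response, with no bound, exact sampling is impossible.

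*AMS subject classifications.* Primary 62L20; secondary 65C10, 62G30, 62B15.

*Key words and phrases.* Robbins–Monro process, conditional quantile, perfect simulation, Bernoulli factory, sequential design.

## 1. Introduction

Consider a system which, at the control setting $x$, returns a random pair $(Y,Z)$. The component $Y$ has an unknown mean $m(x)$, and the desired setting is the root θ of $m$. The component $Z$ is the characteristic whose distribution at θ we wish to study. It may be $Y$ itself, a rounded value of $Y$, or a second measurement. We take $x$ and $Y$ in the closed unit ball of $\mathbb R^d$, and use the procedure of Robbins and Monro (1951) (RM) in the form

$$X_{i+1}=\operatorname{Proj}(X_i-c_iY_i),\tag{1}$$

where $(Y_i,Z_i)$ is observed at $X_i$ and Proj is projection onto the ball.

Mukerjee (1992) raised the problem of learning the response distribution at θ from such a process. For $Z=Y$ and $d=1$, he represented a sample quantile of the most recent responses as an average over an i.i.d. sample from that distribution, plus a remainder. He concluded that the experimenter does nearly as well as one who can observe at θ. The i.i.d. sample in his representation is defined through the unknown conditional distributions, so it cannot be computed.

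We ask whether the experimenter can actually produce such a sample, with no error in its law, and at what cost. If so, every finite-sample procedure for i.i.d. data becomes available at the unknown root.

The closest work is on Bernoulli factories, which turn tosses of a $p$-coin into a toss of a $g(p)$-coin for a known function $g$. See Keane and O'Brien (1994), Nacu and Peres (2005) and Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). Holtz, Nazarov and Peres (2011) relate the tail of the number of tosses to the smoothness of $g$. Morina, Łatuszyński, Nayar and Wendland (2022) and Taylor (2026) treat dice.

A second line of work reduces or removes bias by randomized telescoping sums [Rhee and Glynn (2015), Blanchet and Glynn (2015)]. Asi, Carmon, Jambulapati, Jin and Sidford (2021) apply it to stochastic approximation and obtain nearly unbiased estimators of a minimizer.

These methods do not settle our question, for three reasons.

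1. The target is not a known function of finitely many input distributions. The system can be changed near θ, altering the target, without being changed at any of finitely many other settings.
2. Telescoping produces signed estimators, whereas a sampler needs nonnegative ones. Jacob and Thiery (2015) show that this gap cannot be closed in general.
3. Repeating a one-draw sampler $n$ times multiplies the tail of its cost by about $n$. For categorical responses the correct factor turns out to be $\sqrt n$, so the draws must be generated jointly.

Our construction rests on a general result, Theorem 4, which turns suitable estimators of a density into an exact sampler whose cost has the estimation rate as its tail. Approximating the target from below and correcting the residual in stages is an idea from the Bernoulli factory literature. Here each stage keeps the part of its correction that can be sampled, and passes the remainder to the next stage, where averaging makes it small. We then prove lower bounds valid for all sequential designs. To our knowledge, exact sampling at an unknown root has not been studied before.

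## 2. Main results and proofs

Given the past, an observation at $x$ has a law depending only on $x$. In the *categorical case* $Z$ takes values in $\{1,\dots,D\}$, where $D\ge2$. In the *continuous case* it takes values in $[-1,1]$. Let $f(z|x)$ be its density with respect to the uniform probability measure μ on this set. For a known constant $K\geq1$, consider the following conditions, required for all $x,z,z'$.

**C1.** $|Y|\le1$, and there is a point θ in the unit ball with $m(\theta)=0$ and $\langle m(x),x-\theta\rangle\ge|x-\theta|^2/K$.

**C2.** $1/K\le f(z|x)\le K$ and $|f(z|x)-f(z|\theta)|\le K|x-\theta|$.

**C3** (continuous case only). $|f(z|\theta)-f(z'|\theta)|\le K|z-z'|$.

A *sampler* chooses each setting as a measurable function of an independent random seed and the previous observations. It stops at a stopping time $N$ and returns a function $S=(S_1,\dots,S_n)$ of the seed and the observations. It is an *exact $n$-sampler* for a class of systems if, for every system in the class, $N<\infty$ a.s. and $S_1,\dots,S_n$ are i.i.d. with density $f(\cdot|\theta)$. Unless stated otherwise, the class is the one defined by C1–C3. Only observations are counted as cost.

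**THEOREM 1.** *Under C1–C3 there is a procedure, depending only on $K$, $d$ and the range of $Z$, that emits an infinite i.i.d. sequence $S_1,S_2,\dots$ with density $f(\cdot|\theta)$. The number $N_n$ of observations taken before $S_n$ is emitted satisfies, for all $n\ge1$ and $t>0$,*

$$P(N_n>t)\le\begin{cases}C\,(n/t)^{1/2}&\text{in the categorical case},\\[2pt] C\,(n^2/t)^{1/3}&\text{in the continuous case}.\end{cases}$$

*The constant $C$ depends only on $K$ and, in the categorical case, on $D$.*

For the lower bounds take $d=1$ and $K\ge8$. Let $P_\theta$, $|\theta|\le1/2$, be the system in which $Y$ has density $1+(x-\theta)y/2$ with respect to the uniform probability measure on $[-1,1]$. Put $Z=\lceil D|Y|\rceil$ in the categorical case and $Z=Y$ in the continuous case. Fix an infinitely differentiable density $w$ supported in $[-1/2,1/2]$ with finite Fisher information. Write $\bar P$ for the joint law when θ is drawn from $w$ and the system is $P_\theta$. A lower bound on $\bar P(N>t)$ is in particular a lower bound on the worst case.

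**THEOREM 2.** *In the categorical case, with $d=1$ and $K\ge8$, there is $c>0$ depending only on $D$ such that every exact $n$-sampler satisfies*

$$\bar P(N>cn)\ge c\qquad\text{and}\qquad\limsup_{t\to\infty}\sqrt t\,\bar P(N>t)\ge c\sqrt n .$$

**THEOREM 3.** *Consider the continuous case, with $d=1$ and $K\ge8$.*

(i) *For every $\kappa>0$ and every sequence of exact $n$-samplers, $\bar P(N\le n^{2-\kappa})\to0$ as $n\to\infty$.*

(ii) *If $\gamma>1/3$, no exact sampler, even for $n=1$, has $P(N>t)=O(t^{-\gamma})$ uniformly over the class.*

(iii) *If C3 is replaced by the requirement that $f(\cdot|\theta)$ be infinitely differentiable, then no exact sampler exists, even for $n=1$.*

Theorem 1 will follow from the next result, which does not involve stochastic approximation. Here $\|\cdot\|_q$ is the $L^q$ norm over the randomness of an estimator.

**THEOREM 4.** *There are absolute constants $u_0>0$ and $C_0$ with the following property. Let $\pi>0$ be an unknown probability density with respect to a known finite measure on a Borel subset of a Euclidean space. Let $V\ge1$ be a function, possibly unknown, with $\int V\pi\le B$ for a known $B$. Let $Q>0$ and $0<\gamma\le1/2$. Suppose that for each $\varepsilon\in(0,1]$ we can generate independent copies of a bounded random function $\hat h_\varepsilon$, each at cost at most $Q\varepsilon^{-1/\gamma}$, such that for every $s$,*

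$$\big\|\hat h_\varepsilon(s)-\pi(s)e^{-\varepsilon V(s)}\big\|_4\le u_0\,\pi(s)\,\varepsilon V(s)\,e^{-\varepsilon V(s)/2}.\tag{2}$$

*Then we can generate a random variable with density exactly π, at a cost $N$ satisfying*

$$E(N\wedge t)\le C_0BQ^\gamma t^{1-\gamma},\qquad t>0.\tag{3}$$

When $V\equiv1$, condition (2) amounts to estimating π with relative error of order ε at every point. The function $V$ lets us postpone atypical points, at which relative accuracy is expensive.

We first prove three lemmas that verify (2). The letters $C$ and $c$ denote positive constants that may change from line to line. In Lemmas 2 and 3 they depend only on $K$ and $D$. The first lemma uses a standard moment generating function recursion; compare Harvey, Liaw, Plan and Randhawa (2019).

**LEMMA 1.** *Under C1, the process* (1) *with $X_1=0$ and $c_i=2K/i$ satisfies*

$$E\exp\{T|X_{T+1}-\theta|^2/(4K^2)\}\le e,\qquad T\ge0.$$

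**PROOF.** Put $\rho_i=|X_i-\theta|^2$ and $l_i=(i-1)/(4K^2)$. We have $\rho_{i+1}\le\rho_i-2c_i\langle X_i-\theta,Y_i\rangle+c_i^2$. The inner product is bounded by $\sqrt{\rho_i}$ in absolute value and has conditional mean at least $\rho_i/K$. Since $l_{i+1}c_i^2=1/i$, Hoeffding's lemma gives

$$E(e^{l_{i+1}\rho_{i+1}}\mid\text{past})\le\exp\{l_{i+1}(1-2/i)\rho_i+1/i\}\le\exp\{(1-1/i)l_i\rho_i+1/i\}.$$

By Jensen's inequality, $Ee^{l_{i+1}\rho_{i+1}}\le(Ee^{l_i\rho_i})^{1-1/i}e^{1/i}$. The claim follows by induction. □

In the next two lemmas, an *experiment of size $T$* consists of $T$ steps of this process followed by $T$ observations at $X=X_{T+1}$. The target is $\pi(s)=\prod_{l\le n}f(s_l|\theta)$, a density with respect to $\mu^n$.

**LEMMA 2.** *In the categorical case, the hypotheses of Theorem 4 hold with $B=2$, $\gamma=1/2$ and $Q=Cn$.*

**PROOF.** Let $p$ be the probability vector of $Z$ at θ. For a probability vector $q$, let $\pi_q$ be the corresponding product density. Put $V_q(s)=1+n|\bar s-q|^2$, where $\bar s$ is the vector of relative frequencies in $s$. Take $V=V_p$, so that $\int V\pi\le2$.

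Let $\delta\in(0,1)$ be a small constant, and run an experiment of size $T=\lceil n/(\delta\varepsilon)^2\rceil$. Project the relative frequencies of the last $T$ observations onto the convex set of probability vectors with all entries at least $1/(KD)$, and call the result $\hat p$. This set contains $p$. By Lemma 1, C2 and Hoeffding's inequality, $\zeta=\sqrt T|\hat p-p|$ satisfies $Ee^{c\zeta^2}\le C$.

Define $\hat h_\varepsilon=\pi_{\hat p}\exp(-\varepsilon V_{\hat p})$. Fix $s$ and write $\tau=\varepsilon V(s)$. Then $\hat h_\varepsilon(s)=\pi(s)e^{-\tau}e^{\Xi}$, where

$$\Xi=n\sum_k(\bar s_k-p_k)\log\frac{\hat p_k}{p_k}-n\sum_kp_k\log\frac{p_k}{\hat p_k}-\varepsilon\{V_{\hat p}(s)-V_p(s)\}.$$

The second sum is a Kullback–Leibler divergence and is at most $C|\hat p-p|^2$. Therefore

$$|\Xi|\le Cn\big(|\bar s-p|\,|\hat p-p|+|\hat p-p|^2\big)\le C\big(\delta\varepsilon\sqrt V\,\zeta+\delta^2\varepsilon^2\zeta^2\big).$$

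Since $\varepsilon\sqrt V\le\min(\tau,\sqrt\tau)$ and $\varepsilon^2\le\min(\tau,1)$, we have both $|\Xi|\le C\delta\tau(\zeta+\zeta^2)$ and $|\Xi|\le\tau/2+C\delta^2\zeta^2$. Hence

$$|e^\Xi-1|\le|\Xi|e^{|\Xi|}\le C\delta\tau e^{\tau/2}(\zeta+\zeta^2)e^{C\delta^2\zeta^2}.$$

For small δ the $L^4$ norm of the right side is at most $C\delta\tau e^{\tau/2}$. Choosing δ so that also $C\delta\le u_0$ gives (2). □

**LEMMA 3.** *In the continuous case, the hypotheses of Theorem 4 hold with $B=1+K$, $\gamma=1/3$ and $Q=Cn^2$.*

**PROOF.** Divide $[-1,1]$ into $n$ equal intervals. Let $nV(s)$ be the number of ordered pairs $(l,l')$, including $l=l'$, for which $s_l$ and $s_{l'}$ lie in the same interval. Then $V\ge1$ and $\int V\pi\le1+K$.

For a small constant δ, refine this partition into $J=n\lceil1/(\delta\varepsilon)\rceil$ equal cells, and run an experiment of size $T=\lceil nJ/(\delta\varepsilon)^2\rceil$. Then

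$$T\le3n^2(\delta\varepsilon)^{-3},\qquad nJ/T\le(\delta\varepsilon)^2,\qquad n/J\le\delta\varepsilon,\qquad n/\sqrt T\le\delta\varepsilon.\tag{4}$$

Let $\hat f$ be the histogram of the last $T$ observations, as a density with respect to μ. Put $\hat h_\varepsilon(s)=e^{-\varepsilon V(s)}\prod_l\hat f(s_l)$.

Fix $s$ and write $\tau=\varepsilon V(s)$. Let $n_k$ be the number of coordinates of $s$ in cell $k$, so that $\sum n_k=n$ and $\sum n_k^2\le nV$. Given $X$, let $q_k\ge1/(KJ)$ be the probability of cell $k$, and write its observed relative frequency as $q_k(1+d_k)$. Then

$$\hat h_\varepsilon(s)=\pi(s)e^{-\tau}WW',\qquad W=\prod_k(1+d_k)^{n_k},\qquad W'=\frac{\prod_k(Jq_k)^{n_k}}{\pi(s)}.$$

By C2, C3 and (4),

$$|\log W'|\le Cn(|X-\theta|+1/J)\le C\delta\varepsilon(1+\sqrt T|X-\theta|).$$

For small δ, Lemma 1 therefore gives

$$\|W'-1\|_4\le C\delta\varepsilon\le C\delta\tau,\qquad\|W'\|_4\le C.\tag{5}$$

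Put $I_1=\sum n_kd_k$ and $I_2=\sum n_kd_k^2$. We always have $W\le e^{I_1}$. If $d_k\ge-1/2$ whenever $n_k>0$, then $1-W\le-\log W\le|I_1|+I_2$. Otherwise $1-W\le1\le4I_2$. In every case,

$$|W-1|\le|I_1|e^{|I_1|}+4I_2 .$$

Now condition on $X$. Since $Tq_k\ge1/K$, binomial moment bounds give $\|d_k\|_8^2\le CJ/T$. Hence $\|I_2\|_4\le C(\delta\varepsilon)^2$.

The variable $I_1$ is a sum of $T$ independent centered terms. Each is bounded by $CnJ/T\le C(\delta\varepsilon)^2$, and their total variance is at most $\sum n_k^2/(Tq_k)\le C(\delta\varepsilon)^2V$. For small δ, Bernstein's bound on the moment generating function yields

$$\|I_1\|_8\le C\delta\varepsilon\sqrt V\le C\delta\tau,\qquad\|e^{|I_1|}\|_8\le2e^{C\delta^2\varepsilon^2V}\le2e^{\tau/2}.$$

Thus $\|W-1\|_4\le C\delta\tau e^{\tau/2}$ conditionally on $X$, uniformly in $X$. As $W'$ is a function of $X$, (5) gives $\|WW'-1\|_4\le C\delta\tau e^{\tau/2}$. This implies (2) for small δ. □

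**PROOF OF THEOREM 4.** Set

$$\eta=2^{-11},\qquad M=2^{20},\qquad v=\eta e^{-40}/32,\qquad u_0=\eta v/4 .$$

The relations that matter are $M\eta^2=1/4$ and $4M^{-3/4}=\eta/4$.

*Construction.* Let $G_0=\hat h_1$ and $G_j=\hat h_{\eta^j}-\hat h_{\eta^{j-1}}$ for $j\ge1$. Define random functions recursively by

$$R_j=G_j+\bar\Delta_{j-1},\qquad A_j=R_j^+\,I\Big\{\int R_j^+\le2B\eta^{j-1}\Big\},\qquad\Delta_j=R_j-A_j.\tag{6}$$

Here $\bar\Delta_{-1}=0$, and $\bar\Delta_{j-1}$ is the average of $M$ fresh independent copies of $\Delta_{j-1}$.

The sampler runs independent rounds until one succeeds. In a round it selects $j\ge0$ with probability $(1-\eta)\eta^j$ and generates $A_j$. The round succeeds with probability $\int A_j/(2B\eta^{j-1})$. On success, the output is a draw from the known density $A_j/\int A_j$.

*The remainders are small.* Write $\tau_j=\eta^jV$, and define the deterministic functions

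$$b_0=\pi e^{-\tau_0},\qquad b_j=\pi(e^{-\tau_j}-e^{-\tau_{j-1}})\quad(j\ge1),\qquad g_j=\pi\tau_je^{-\tau_j/2}.$$

We have $g_{j+1}/g_j=\eta e^{(1-\eta)\tau_j/2}\ge\eta$ and $\int g_j\le B\eta^j$. From $ye^{-y}\le1-e^{-y}\le y$ and $\tau_0\ge1$ we obtain

$$\pi\tau_je^{-2\tau_j}\le b_j\le g_j/\eta .$$

By (2),

$$\|G_j-b_j\|_4\le2u_0g_j/\eta=vg_j/2.\tag{7}$$

We claim that, at every point $s$,

$$\|R_j-b_j\|_4\le vg_j.\tag{8}$$

For $j=0$ this follows from (7). Assume (8) for $j$, and let $O_j$ be the event $\int R_j^+>2B\eta^{j-1}$. Since $\int b_j\le B\eta^{j-1}$, this event implies $\int|R_j-b_j|>B\eta^{j-1}$. The inequalities of Minkowski and Markov then give $P(O_j)\le(v\eta)^4$. Moreover $|\Delta_j|\le|R_j-b_j|+b_jI(O_j)$, so

$$\|\Delta_j\|_4\le2vg_j.\tag{9}$$

If $\tau_j(s)>20$, then $g_{j+1}\ge4g_j$ at $s$. Hence $\|\bar\Delta_j\|_4\le vg_{j+1}/2$ by (9).

If $\tau_j(s)\le20$, then $b_j\ge e^{-40}g_j$ at $s$, and

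$$P(\Delta_j(s)\ne0)\le P(R_j(s)<0)+P(O_j)\le(2e^{40}v)^4.$$

Hölder's inequality and (9) give $\|\Delta_j\|_2\le4e^{40}v^2g_j$. Expanding the fourth moment of a centered i.i.d. sum, we find

$$\|\bar\Delta_j\|_4\le2\|\Delta_j\|_2+2M^{-3/4}\|\Delta_j\|_4\le(8e^{40}v+4M^{-3/4})vg_j=\eta vg_j/2\le vg_{j+1}/2 .$$

In both cases, adding (7) for $j+1$ proves (8) for $j+1$.

*Exactness.* By (6), $EA_j=EG_j+E\Delta_{j-1}-E\Delta_j$, with $\Delta_{-1}=0$. Since $g_k\to0$ pointwise, (2) and (9) give

$$\sum_{j\le k}EA_j=E\hat h_{\eta^k}-E\Delta_k\longrightarrow\pi .$$

The terms $EA_j$ are nonnegative. By monotone convergence, the probability that a round succeeds with output in a set Γ is

$$\sum_j\frac{(1-\eta)\eta^j}{2B\eta^{j-1}}\int_\Gamma EA_j=\frac{\eta(1-\eta)}{2B}\int_\Gamma\pi .$$

So the output has density π, and the number of rounds is geometric with mean $2B/\{\eta(1-\eta)\}$.

*Cost.* The cost $k_j$ of generating $R_j$ satisfies $k_j\le2Q\eta^{-j/\gamma}+Mk_{j-1}$, with $k_{-1}=0$. Since $M\eta^{1/\gamma}\le1/4$, induction gives $k_j\le3Q\eta^{-j/\gamma}$. The cost $N'$ of one round therefore satisfies

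$$E(N'\wedge t)\le\sum_j\eta^j\min(3Q\eta^{-j/\gamma},t)\le4(3Q)^\gamma t^{1-\gamma}.$$

Indeed, each term is at most $(3Q)^\gamma t^{1-\gamma}$, and the terms fall geometrically on both sides of the crossover. Subadditivity of $y\mapsto y\wedge t$ and Wald's identity now give (3). □

**PROOF OF THEOREM 1.** By Theorem 4 and Lemmas 2 and 3, there is an exact $n$-sampler with $E(N\wedge t)\le Cn^{1/2}t^{1/2}$ in the categorical case and $E(N\wedge t)\le Cn^{2/3}t^{2/3}$ in the continuous case. Run independent samplers for blocks of sizes $1,2,4,\dots$. The first $n$ draws lie in blocks of size at most $n$. Summing a geometric series gives the same bounds for $E(N_n\wedge t)$. Finally, $P(N_n>t)\le E(N_n\wedge t)/t$. □

We turn to the lower bounds. From now on μ is the uniform probability measure on $[-1,1]$. After a sampler stops, we continue to observe at $x=0$, so that $X_i$ and $Y_i$ are defined for all $i$. Put

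$$f_i=1+(X_i-\theta)Y_i/2\in[1/4,7/4],\qquad\omega_i=\partial_\theta\log f_i=-Y_i/(2f_i).$$

Under $P_\theta$ the $\omega_i$ are martingale differences bounded by 2.

We compare $P_\theta$ with systems in which $Y$ has density

$$1+(x-\theta)y/2+a(x-\theta)r(y),\tag{10}$$

where $|a|\le1/8$, $a$ is 1-Lipschitz, $|r|\le1$ and $\int r\,d\mu=\int yr\,d\mu=0$. Each such system has $m(x)=(x-\theta)/6$ and satisfies C1 and C2 with $K=8$. The density of $Y$ at the root is $1+a(0)r$, so C3 holds if $|a(0)|\sup|r'|\le1$.

The likelihood ratio of the first $t$ observations with respect to $P_\theta$ is

$$L_t=\prod_{i\le t}(1+U_i),\qquad U_i=a(X_i-\theta)r(Y_i)/f_i .$$

Under $P_\theta$ the $U_i$ are martingale differences with $|U_i|\le4|a(X_i-\theta)|\le1/2$. Consequently

$$\log L_t\ge\sum_{i\le t}U_i-\sum_{i\le t}U_i^2.\tag{11}$$

The next lemma limits how closely any design can approach the root.

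**LEMMA 4.** *For every sampler, every $i\ge1$ and every $\alpha>0$,*

$$\bar P(N\ge i,\ |X_i-\theta|\le\alpha)\le C\alpha\,\bar P(N\ge i)^{1/2}\{1+\bar E(N\wedge i)\}^{1/2}\le C\alpha\sqrt i .$$

**PROOF.** The seed and the first $i-1$ observations determine $X_i$ and the event $\{N\ge i\}$. Given them, θ has a smooth compactly supported density $p$ proportional to $w\prod_{l<i}f_l$. Put $\Psi_k=w'(\theta)/w(\theta)+\sum_{l\le k}\omega_l$. Then $\sup p\le\int|p'|$, and this integral is the conditional expectation of $|\Psi_{i-1}|$.

The probability in question is thus at most $2\alpha\bar E(|\Psi_{N\wedge(i-1)}|;N\ge i)$. Apply the Cauchy–Schwarz inequality and the bound $\bar E\Psi_{N\wedge(i-1)}^2\le C+4\bar E(N\wedge i)$. □

**PROOF OF THEOREM 2.** In (10) take $r(y)=\cos\pi y$ and $a(z)=(\alpha-|z|)^+/8$, where $0<\alpha\le n^{-1/2}$. At the root, the probability of $\{Z=1\}$ rises from $1/D$ to $1/D+\alpha\sin(\pi/D)/(8\pi)$.

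Let Γ be the event that at most $k=\lfloor(n-1)/D\rfloor$ outputs equal 1. As a function of the success probability $p$, its probability has derivative $-nP\{\operatorname{Bin}(n-1,p)=k\}$. By Stirling's formula this is at most $-c\sqrt n$ on the range considered. By exactness, the perturbation therefore lowers the probability of Γ by at least $c\alpha\sqrt n$.

For any integer $t\ge0$, this decrease is at most $P_\theta(N>t)+E_\theta(1-L_{N\wedge t})^+$. Using $1-L\le-\log L$ and (11), and averaging over θ, we obtain

$$c\alpha\sqrt n\le\bar P(N>t)+\bar E\Big|\sum_{i\le N\wedge t}U_i\Big|+\alpha^2\bar E(N\wedge t).\tag{12}$$

The middle term is at most $\alpha\sqrt t$. Taking $\alpha=n^{-1/2}$ and $t=\lfloor c'n\rfloor$, with $c'$ small, proves the first assertion.

For the second, let $b$ be any finite number exceeding the limit superior. There is an integer $k_0$ such that, for $k\ge k_0$,

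$$\bar P(N\ge k)\le bk^{-1/2},\qquad1+\bar E(N\wedge k)\le3b\sqrt k .$$

Lemma 4 then gives $\bar E(U_i^2;N\ge i)\le Cb\alpha^3$ for $i\ge k_0$.

Take $t=\lceil\alpha^{-2}\rceil$ with α small. The first and third terms on the right of (12) are at most $Cb\alpha$. For $k\ge k_0$, the part of the sum with $k<i\le2k$ vanishes unless $N>k$. By the Cauchy–Schwarz inequality, its expected absolute value is at most

$$(bk^{-1/2})^{1/2}(Cb\alpha^3k)^{1/2}\le Cb\,\alpha^{3/2}k^{1/4}.$$

Summing over $k=k_0,2k_0,4k_0,\dots$ up to $t$ gives at most $Cb\alpha$. By Lemma 4, the terms with $i\le k_0$ contribute $O(\alpha^{3/2})$. Divide (12) by α and let $\alpha\to0$ to conclude that $c\sqrt n\le Cb$. □

**PROOF OF THEOREM 3.** Fix a nonzero, even, infinitely differentiable function ψ supported in $(-1,1)$, with $\int\psi=0$, $|\psi|\le1$ and $|\psi'|\le1$. Divide $[-1,1]$ into $H$ equal cells with centers $y_k$, and put $\psi_k(y)=\psi(H(y-y_k))$. For $\sigma\in\{-1,1\}^H$, the function $r_\sigma=\sum_k\sigma_k\psi_k$ is admissible in (10). We shall always have $a(0)=\alpha/8$, so C3 holds when $\alpha=1/H$.

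(i) We may assume $\kappa<1$. Take

$$t=\lfloor n^{2-\kappa}\rfloor,\qquad H=\lceil n^{1-\kappa/4}\rceil,\qquad\alpha=1/H,\qquad a(z)=\frac\alpha8\cos(z/\alpha).$$

Then $\alpha\sqrt t\le n^{-\kappa/4}$. We show that a typical output is far less likely under some choice of σ, while $t$ observations cannot rule out any σ.

For $s\in[-1,1]^n$, put $T_k(s)=\sum_l\psi_k(s_l)$, and choose signs $\sigma_k(s)$ with $\sigma_k(s)T_k(s)=-|T_k(s)|$. The density $\pi_\sigma$ of an exact output under the perturbation σ satisfies

$$\pi_{\sigma(s)}(s)\le\exp\Big\{-\frac1{8H}\sum_k|T_k(s)|\Big\}.$$

Under $\mu^n$ the $T_k$ are identically distributed. Each is a sum of bounded i.i.d. centered terms with total variance of order $n/H\to\infty$. By the central limit theorem, the expected fraction of the $|T_k|$ below any fixed level tends to zero. Hence $H^{-1}\sum|T_k|\to\infty$ in probability.

Fix $\delta>0$ and let $\Gamma=\{s:\pi_{\sigma(s)}(s)\le\delta\}$. Since $S$ has law $\mu^n$ under $\bar P$, we have $\bar P(S\in\Gamma)\to1$. Write $L_t^\sigma$ for the likelihood ratio of the perturbation σ. Exactness under that perturbation gives

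$$\bar E\big(L_t^\sigma;\ N\le t,\ S\in\Gamma,\ \sigma(S)=\sigma\big)\le\int_{\Gamma\cap\{\sigma(s)=\sigma\}}\pi_\sigma\,d\mu^n .$$

Summing over σ,

$$\bar E\big(L_t^{\sigma(S)};\ N\le t,\ S\in\Gamma\big)\le\delta.\tag{13}$$

Let $\mathcal D$ be generated by the seed and $Y_1,\dots,Y_t$. By Jensen's inequality and (11), for every σ,

$$\bar E(L_t^\sigma\mid\mathcal D)\ge e^{-\Omega-t\alpha^2},\qquad\Omega=\sum_{i\le t}\big|\bar E\{a(X_i-\theta)/f_i\mid\mathcal D\}\big|.\tag{14}$$

The $i$th conditional expectation in Ω equals

$$\frac{\int a(X_i-\theta)\,w(\theta)\prod_{l\le t,\,l\ne i}f_l\,d\theta}{\int w(\theta)\prod_{l\le t}f_l\,d\theta}.\tag{15}$$

Integrate the numerator by parts $q$ times. There are no boundary terms, and $a$ has a $q$-fold antiderivative bounded by $\alpha^{q+1}$. With the data fixed, each $f_l$ is affine in θ, so

$$\partial_\theta^{\,j}\prod_{l\ne i}f_l=j!\,\chi_j\prod_{l\ne i}f_l,$$

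where $\chi_j$ is the $j$th elementary symmetric polynomial in $\{\omega_l:l\le t,\ l\ne i\}$. Grouping its monomials by their largest index writes $\chi_j$ as a sum of martingale differences. By induction, $E_\theta\chi_j^2\le(4t)^j$.

The denominator of (15) is the density of $Y_1,\dots,Y_t$ given the seed. By Leibniz's rule, the expected absolute value of (15) is therefore at most

$$\alpha^{q+1}\sum_{j=0}^q\binom qj j!\int|w^{(q-j)}(\theta)|\,E_\theta(|\chi_j|/f_i)\,d\theta\le C_q\,\alpha(\alpha\sqrt t)^q.$$

With $q>8/\kappa$ we get $\bar E\Omega\to0$. Also $t\alpha^2\to0$.

On $\{N\le t\}$ the output is $\mathcal D$-measurable. Thus (13) and (14) give

$$\bar P(N\le t)\le\bar P(S\notin\Gamma)+\bar P(\Omega+t\alpha^2>\log2)+2\delta=2\delta+o(1).$$

Since δ is arbitrary, (i) follows.

For (ii) and (iii) it suffices to treat $n=1$, because further outputs can be discarded. Take $a(z)=(\alpha-|z|)^+/8$ with $0<\alpha\le1$. Let $P^*$ be the joint law when θ has density $w$, the signs $\sigma_k$ are independent and fair, and the system is (10) with $r=r_\sigma$. Exactness gives

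$$E^*r_\sigma(S)=c_0\alpha,\qquad c_0=\frac1{16}\int_{-1}^1\psi^2(y)\,dy>0.$$

The likelihood factors over the cells. So, given θ, the seed and the observations up to $N$, the mean of $\sigma_k$ is $\tanh\Lambda_k(N)$, where

$$\Lambda_k(j)=\sum_{i\le j}\operatorname{artanh}\{a(X_i-\theta)\psi_k(Y_i)/f_i\}.$$

Since $S$ lies in only one cell,

$$c_0\alpha\le E^*\min\{1,\max_k|\Lambda_k(N)|\}.\tag{16}$$

All the $\Lambda_k(N)$ vanish outside the event

$$F_\alpha=\{|X_i-\theta|<\alpha\text{ for some }i\le N\}.$$

The perturbed and unperturbed experiments agree until such a setting is first used, so $P^*(F_\alpha)=\bar P(F_\alpha)$. By Lemma 4, for every $j$,

$$P^*(F_\alpha)\le\bar P(N>j)+C\alpha j^{3/2}.\tag{17}$$

(ii) Suppose that the uniform bound holds, and assume without loss of generality that $1/3<\gamma<1/2$. Take $\alpha=1/H$ and $t=H^3$, and let $H\to\infty$.

Condition on θ, σ and the past. An increment of $\Lambda_k$ is bounded by α and is nonzero with probability at most $2\alpha$, so its variance is at most $2\alpha^3$. Its mean is $O(\alpha^3)$, because $\int\psi_k\,d\mu=0$ and $\operatorname{artanh}u=u+O(u^3)$. For $j\le t$, the accumulated mean is thus at most $Cj\alpha^3\le C\sqrt{j\alpha^3}$ in absolute value.

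Freedman's (1975) inequality states that a centered martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2by)\}$. Apply it to the $H^4$ pairs $(k,j)$. Outside an event of probability at most $\alpha^2$,

$$|\Lambda_k(j)|\le C(\alpha+\sqrt{j\alpha^3})\log H\qquad\text{for all }k\le H,\ j\le t.$$

Hence (16) yields

$$c_0\alpha\le\alpha^2+P^*(N>t)+C\big\{\alpha P^*(F_\alpha)+\alpha^{3/2}E^*\sqrt{N\wedge t}\big\}\log H.$$

By the assumed tail bound, $P^*(N>t)$ and $\alpha^{3/2}E^*\sqrt{N\wedge t}$ are both $O(\alpha^{3\gamma})$. By (17) with $j=\lceil\alpha^{-1/2}\rceil$, we have $P^*(F_\alpha)=O(\alpha^{\gamma/2})$. As $3\gamma>1$, the right side is $o(\alpha)$, a contradiction.

(iii) The perturbed systems now belong to the class for every α and $H$. Suppose that an exact sampler exists. Since $N<\infty$ a.s. under $\bar P$, (17) lets us fix α with $P^*(F_\alpha)\le c_0/4$ for all $H$. Next fix $t$ with $\bar P(N>t)\le c_0\alpha/4$.

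With $P^*$-probability at least $1-t^2/H$, the responses $Y_1,\dots,Y_t$ lie in distinct cells. On this event the average of $L_t^\sigma$ over σ is 1, so the data have the same law there under $P^*$ as under $\bar P$. On the same event, $|\Lambda_k(j)|\le\alpha$ for all $k$ and all $j\le t$. Therefore (16) gives

$$c_0\alpha\le t^2/H+\bar P(N>t)+\alpha P^*(F_\alpha)\le t^2/H+c_0\alpha/2.$$

This is false for large $H$. □

Classical distribution-free results now hold at the root without remainder terms. The following is immediate from Theorem 1.

**COROLLARY.** *Assume C1–C3.*

(i) *In the continuous case, let $\xi_p$ be the $p$-quantile of $Z$ at θ, and let $S_{(1)}\le\dots\le S_{(n)}$ be the ordered first $n$ outputs. For $1\le i<j\le n$,*

$$P(S_{(i)}\le\xi_p<S_{(j)})=\sum_{k=i}^{j-1}\binom nkp^k(1-p)^{n-k}.$$

(ii) *In the categorical case with $d=1$, suppose that $Z$ records which of $D$ fixed intervals contains $Y$. Then $O_P(n)$ observations yield interval counts with exactly the multinomial law of $n$ observations at θ. In particular, they yield an unbiased estimator of the distribution function of $Y$ at θ, and an exact sign test, at each cut point.*

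## 3. Concluding remarks

1. Approximate sampling has linear cost in both cases. After $T$ steps of (1), take $n$ observations at $X_{T+1}$. By C2, Lemma 1 and Pinsker's inequality, the law of their $Z$ components is within $C\sqrt{n/T}$ of the target in total variation. This does not use C3. The obstructions in Theorem 3 are therefore due to exactness alone.

2. No smoothness in the control makes the expected cost finite. Inequality (12) also holds for the entire functions $a(z)=\alpha e^{-z^2/\delta^2}/8$. Suppose that a categorical sampler is exact for each $P_\theta$ and, for each δ, for these perturbations when α is small enough. If $\bar E\sqrt N<\infty$ and $t=\lceil\alpha^{-2}\rceil$, the first and third terms on the right of (12) are $o(\alpha)$. Davis' (1970) inequality bounds the expected maximum of a martingale by a constant times the expected square root of its quadratic variation. It gives
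$$c\le\bar E\Big(\sum_{i\le N}e^{-2(X_i-\theta)^2/\delta^2}\Big)^{1/2}.$$
Since $X_i\ne\theta$ a.s., the right side tends to zero with δ, a contradiction. So $\bar E\sqrt N=\infty$.

3. Knowledge of $K$ cannot be dropped, even in the categorical case. With $r(y)=\cos\pi y$, the perturbation $a(z)=(1-|z|/\delta)^+/8$ changes the target by a fixed amount. By (17), the probability that a given sampler ever meets it tends to zero with δ.

4. The RM process enters Theorem 1 only through Lemma 1. Any method that locates θ with sub-Gaussian error of order $T^{-1/2}$, with a known constant, can replace it.

5. The constants in Theorem 4 are very large, and we make no claim of practical efficiency. The outputs are synthesized from the observations and need not be among them. They may also depend on $N$, so discarding long runs can destroy exactness. We have not determined the best constants, the possible logarithmic factors in the continuous case, or the optimal cost for response densities smoother than Lipschitz.
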